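\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}

\title{A short proof of the regret bounds for Thompson sampling\\ with zero-inflated count outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile health studies often measure engagement by a count with many zeros. For such outcomes, Liu, Deliu, Chakraborty, Bell and Chakraborty paired Thompson sampling with Poisson, negative binomial and zero-inflated regressions, and stated Bayesian and frequentist regret bounds of order $\tilde O(d\sqrt T)$ and $\tilde O(d\sqrt{T\log K})$. We give a short, self-contained proof that treats all four regression models together. Exploration is handled by one application of Markov's inequality, with no partition of the interventions, truncation of the Gaussian draw, second sample or convexity argument. Estimation is handled by one likelihood-ratio bound, using the fact that three factorial moments determine the parameters. The proof needs neither bounded counts nor curvature conditions, and it replaces $\log(KT)$ by $\log(eK)$ in the frequentist bound.
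\end{abstract}

\section{Introduction}

A mobile health (mHealth) app decides repeatedly whether and how to prompt a user, and judges each decision by a short-term outcome. That outcome is often a count with a large share of zeros, such as the number of screens viewed after a notification in the Drink Less trial. For data of this kind, \citet{liu} proposed TS-Count. It combines Thompson sampling \citep[TS;][]{thompson} with Poisson, negative binomial (NB), zero-inflated Poisson (ZIP) or zero-inflated negative binomial (ZINB) regression. With $d$ features, $K$ interventions and $T$ decision times, their main theoretical result is a Bayesian regret of $\tilde O(d\sqrt T)$ under posterior sampling and a frequentist regret of $\tilde O(d\sqrt{T\log K})$ under a Laplace approximation.

Bayesian bounds for TS rest on the fact that the sampled and true parameters have the same conditional law \citep{rvr}. Frequentist bounds are harder, because the sample is optimistic only with constant probability. \citet{ag} and \citet{kveton} divide the arms into sufficiently sampled and undersampled ones, and compare the played arm with the least uncertain undersampled arm. \citet{al} use convexity and a second sample conditioned to be optimistic, an approach extended by \citet{janz}. \citet{hb} compare with the largest lower confidence bound. Each of these arguments first confines the sample to a high-probability set. In reinforcement learning, \citet[Lemma~6]{russo} reduces regret to prediction error by means of an independent second sample. More recently, \citet{perneczky} use the Gaussian Poincar\'e and Cantelli inequalities, and \citet{kitamura} shorten the analysis by changing the algorithm.

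Zero inflation \citep{lambert} brings two further difficulties. The mean depends on two linear predictors, and the log-likelihood is not concave, because the origin of a zero is not observed. (\citet{wei} study a related bandit model whose nonzero part is fitted from the nonzero outcomes.) \citet{liu} adapt the undersampled-arm argument model by model. They use eight lemmas, five curvature conditions and, in the zero-inflated case, six events at each decision time.

In this article we prove the bounds by a single argument. Let $f_a$ and $\tilde f_a$ be the true and sampled log-means of intervention $a$, and let $A$ be the intervention chosen. Write $|\tilde f_a-f_a|\le Mw_a$, where $w_a$ is the usual confidence width and $M$ is random. For each fixed $a$, the variable
\[
\tilde f_A-f_a+Mw_a
\]
is never negative, and it is at least the gap of $a$ whenever the sample is optimistic. Markov's inequality and an average over $a$ then bound the regret by the width of the chosen intervention. This is the whole exploration argument, and it does not matter how many predictors enter $f_a$. Its closest predecessor is the lemma of \citet{russo}, which it streamlines by removing the second sample. For estimation we use the classical likelihood-ratio and covering method \citep{vdg,zhang}. One moment identity, valid in all four models, takes the place of the five curvature conditions.

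Section~\ref{sec:prelim} fixes notation and puts the count models in a common form. Section~\ref{sec:alg} recalls TS-Count and the two notions of regret. Section~\ref{sec:regret} states the bounds and compares them with the original statements, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the Supplement that follows the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Problem Setup}

At time $t=1,\dots,T$, the learner sees a context $X_t$, selects $A_t$ from a set $\mathcal A$ of $K$ interventions, and observes a count $Y_t$. Contexts may depend on the past in any way. The features are $\phi(a,X_t)\in\mathbb R^d$, and we put
\[
\phi_t=\phi(A_t,X_t),\qquad G_t=\sum_{i<t}\phi_i\phi_i^\top,\qquad \|x\|_V=\sqrt{x^\top Vx}.
\]
Let $\F_t$ be generated by $(X_i,A_i,Y_i)_{i<t}$ and $X_t$, and let $\E_t$ denote expectation given $\F_t$. We take $T\ge2d$ throughout. For shorter horizons the regret is trivially $O(d)$.

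\subsection{Count Data Models}

For $z=(u,v,r)$, put $\mu=e^u$ and $p=e^v/(1+e^v)$. The ZINB law is
\begin{equation}\label{eq:pmf}
P_z(y)=p\,\mathbf 1\{y=0\}+\frac{1-p}{y!}\Big(1+\frac\mu r\Big)^{-r}\prod_{j=0}^{y-1}\frac{\mu(r+j)}{r+\mu},\qquad y=0,1,\dots
\end{equation}
The regression with parameter $\eta=(\beta,\gamma,r)$ assigns to $Y_t$ the law $P_{z_t(\eta)}$, where $z_t(\eta)=(\phi_t^\top\beta,\phi_t^\top\gamma,r)$. The true parameter is $\eta^*=(\beta^*,\gamma^*,r^*)$.

Every statement and proof below is written for ZINB and covers the other models by two conventions. For Poisson and ZIP, let $r\to\infty$ in the formulas and delete the coordinate $r$. For Poisson and NB, set $p=0$ and delete everything that refers to $v$ or $\gamma$.

The logarithm of the mean outcome of intervention $a$ is
\[
f_t(a,\eta)=\phi(a,X_t)^\top\beta-\log\big\{1+\exp(\phi(a,X_t)^\top\gamma)\big\}.
\]
It increases with the first predictor and decreases with the second. For all $\eta$ and $\eta'$,
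\begin{equation}\label{eq:lip}
|f_t(a,\eta)-f_t(a,\eta')|\le|\phi(a,X_t)^\top(\beta-\beta')|+|\phi(a,X_t)^\top(\gamma-\gamma')|.
\end{equation}

\section{The TS-Count Strategy}\label{sec:alg}

At each time, TS-Count draws $\tilde\eta_t$ using fresh randomness and selects an $A_t$ with the largest sampled mean. Equivalently, $A_t$ maximizes $f_t(a,\tilde\eta_t)$. In the posterior version (Algorithms 1 and 2 of \citealp{liu}), $\tilde\eta_t$ is drawn from the conditional law of $\eta^*$ given $\F_t$.

\subsection{Laplace Approximation}

The Laplace version (their Algorithms 3 and 4) explores for $\tau$ steps. Afterwards it computes the maximum likelihood estimate (MLE) $\hat\eta_t=(\hat\beta_t,\hat\gamma_t,\hat r_t)$, which maximizes
\[
\ell_t(\eta)=\sum_{i<t}\log P_{z_i(\eta)}(Y_i)
\quad\text{over}\quad
\Theta=\{\|\beta\|\le1,\ \|\gamma\|\le1,\ r_{\min}\le r\le r_{\max}\}.
\]
A known dispersion corresponds to $r_{\min}=r_{\max}$. The algorithm then draws, independently,
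\[
\tilde\beta_t\sim\mathcal N\big(\hat\beta_t,\alpha_\beta^2(\mathcal I_t^\beta)^{-1}\big),\qquad
\tilde\gamma_t\sim\mathcal N\big(\hat\gamma_t,\alpha_\gamma^2(\mathcal I_t^\gamma)^{-1}\big),
\]
and sets $\tilde\eta_t=(\tilde\beta_t,\tilde\gamma_t,\hat r_t)$. Here $\alpha_\beta$ and $\alpha_\gamma$ are tuning parameters. The Fisher information for $\beta$ is
\[
\mathcal I_t^\beta=\sum_{i<t}J_u(z_i(\hat\eta_t))\,\phi_i\phi_i^\top,\qquad
J_u(z)=\sum_yP_z(y)\{\partial_u\log P_z(y)\}^2,
\]
and $\mathcal I_t^\gamma$ is defined in the same way with $v$ in place of $u$.

\subsection{Performance Metrics}

Let $\Delta_{t,a}=\max_b e^{f_t(b,\eta^*)}-e^{f_t(a,\eta^*)}$ be the gap of $a$ at time $t$, and let $\Delta_{\max}$ be the largest possible gap.

\begin{definition}
The frequentist regret is $\mathcal R(T,\eta^*)=\sum_{t\le T}\E[\Delta_{t,A_t}\mid\eta^*]$. The Bayesian regret $\mathcal R_{\rm Bayes}(T)$ is its average under the prior.
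\end{definition}

\section{Regret Analysis}\label{sec:regret}

The letter $C$ denotes positive constants that may change from line to line and depend only on $r_{\min}$ and $r_{\max}$. For Poisson and ZIP they are absolute. We work under three assumptions.

\begin{assumption}\label{a1}
The vectors $\phi(a,X_t)$, $\beta^*$ and $\gamma^*$ lie in the unit ball.
\end{assumption}

\begin{assumption}\label{a2}
Conditionally on $(\F_t,A_t,\eta^*)$, the count $Y_t$ satisfies $\E e^{Y_t/Y_{\max}}\le e$ for a constant $Y_{\max}\ge1$, and one of the following holds:
\begin{itemize}
\item[(a)] $Y_t$ has the law $P_{z_t(\eta^*)}$; or
\item[(b)] $r$ is known or absent, and $Y_t$ has the same mean as $P_{z_t(\eta^*)}$ and, in the zero-inflated models, the same mass at zero.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
The parameter $r^*$ lies in $[r_{\min},r_{\max}]\subset(0,\infty)$.
\end{assumption}

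The moment bound in Assumption~\ref{a2} holds whenever $Y_t\le Y_{\max}$. In case (a) it holds automatically with $Y_{\max}=C$, because $\E e^{sY_t}\le\{1-\mu(e^s-1)/r\}^{-r}$ for small $s>0$, and this tends to $1$ uniformly as $s\downarrow0$.

The next proposition supplies the constants that appear in both regret bounds.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, put $c_\beta=c_\gamma=CY_{\max}\sqrt{d\log(T/d)}$ with $C$ large enough. For every $\eta^*$, every rule for selecting interventions and every $t\le T$, the event
\begin{equation}\label{eq:conf}
E_t=\big\{\|\hat\beta_t-\beta^*\|_{G_t}\le c_\beta,\ \|\hat\gamma_t-\gamma^*\|_{G_t}\le c_\gamma\big\}
\quad\text{satisfies}\quad\Prob(E_t)\ge1-2/T.
\end{equation}
Moreover, there are positive constants, depending only on $r_{\min}$ and $r_{\max}$, such that
\begin{equation}\label{eq:fisher}
\kappa_{1,\min}G_t\preceq\mathcal I_t^\beta\preceq\kappa_{1,\max}G_t,\qquad
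\kappa_{2,\min}G_t\preceq\mathcal I_t^\gamma\preceq\kappa_{2,\max}G_t.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:bayes}
Under Assumptions~\ref{a1}--\ref{a3}, in each of the four models and for any prior on $\Theta$, the posterior version of TS-Count satisfies
\[
\mathcal R_{\rm Bayes}(T)\le2e\,(c_\beta+c_\gamma+10)\sqrt{2dT\log(1+T/d)}.
\]
\end{theorem}

The Bayesian regret is therefore at most $CY_{\max}d\sqrt T\log(T/d)$. The proof is in Section~\ref{s:bayes}. We turn next to a fixed parameter.

\begin{theorem}\label{thm:freq}
Under Assumptions~\ref{a1}--\ref{a3}, run the Laplace version of TS-Count with $\lambda_{\min}(G_\tau)\ge1$, $\alpha_\beta=c_\beta\sqrt{\kappa_{1,\max}}$ and $\alpha_\gamma=c_\gamma\sqrt{\kappa_{2,\max}}$. Then
\[
\mathcal R(T,\eta^*)\le(\tau+2)\Delta_{\max}+\frac{2e}{\rho}\,B\sqrt{2dT\log(T/d)},
\]
where $\rho=0.15$ for Poisson and NB, $\rho=0.15^2$ for ZIP and ZINB, and
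\[
B=c_\beta\Big(1+\sqrt{2\kappa_{1,\min}^{-1}\kappa_{1,\max}\log(eK)}\Big)
+c_\gamma\Big(1+\sqrt{2\kappa_{2,\min}^{-1}\kappa_{2,\max}\log(eK)}\Big).
\]
\end{theorem}

The frequentist regret is therefore at most $(\tau+2)\Delta_{\max}+CY_{\max}d\sqrt{T\log(eK)}\log(T/d)$. The proof is in Section~\ref{s:freq}. If exploration achieves $\lambda_{\min}(G_\tau)\ge1$ only with probability $1-1/T$, the proof runs on that event at the cost of one more $\Delta_{\max}$.

\begin{remark}[The bounds]\label{rem:bounds}
Theorems~\ref{thm:bayes} and~\ref{thm:freq} give the bounds of Theorems 5.1--5.4 of \citet{liu} and their ZINB analogues. The dependence on $Y_{\max}$, $d$, $K$ and $T$ is the same or better, and constants $C$ replace their inverse curvature constants. The proof of Theorem~\ref{thm:freq} applies unchanged to any estimator and any constants satisfying \eqref{eq:conf} and \eqref{eq:fisher}. With the radii used in their paper, it returns their two frequentist displays term by term, with a smaller leading constant and $\log(eK)$ in place of $\log(KT)$.
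\end{remark}

\begin{remark}[The hypotheses]
The hypotheses printed in \citet{liu} cannot be met literally. They bound $Y_t$, although the laws \eqref{eq:pmf} have unbounded support. Their curvature conditions also require a positive infimum, over all of $\mathbb R^d$, of a second derivative that vanishes as the linear predictor tends to $-\infty$. The first conflict can be resolved in two ways. One may keep the count law and drop the bound, which is Assumption~\ref{a2}(a). Or one may keep the bound and retain what their proofs use of the law, namely a fixed $r$ and mean-zero scores, which is covered by Assumption~\ref{a2}(b). Our theorems hold under both readings, with no curvature condition.
\end{remark}

\begin{remark}[The algorithms]
Section~\ref{sec:alg} makes two points precise. First, the MLE is taken over the parameter set $\Theta$ of Assumptions~\ref{a1} and~\ref{a3}. An unrestricted maximizer need not exist, for example when all counts so far are zero, and we claim nothing about it beyond Remark~\ref{rem:bounds}. Second, the posterior version draws $(\tilde\beta_t,\tilde\gamma_t)$ jointly. The original Algorithm 2 lists two draws, but its analysis takes the chosen and optimal interventions to have the same conditional law, which is what the joint draw provides. Independent draws from the two marginals are covered only when the posterior factorizes. In the Laplace version the draws are independent, as in the original.
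\end{remark}

\section{Discussion}\label{sec:disc}

The proof keeps the bandit problem apart from the count model. The bandit part uses only that the log-mean is monotone and Lipschitz in each predictor. The count distribution enters only through Proposition~\ref{prop}, which treats the joint MLE, dispersion included. Assumption~\ref{a2}(b) also shows that TS-Poisson keeps its frequentist guarantee on overdispersed counts with a correct mean and an exponential moment. This agrees with the simulations of \citet{liu}.

The constants $C$ have not been optimized, and they would grow if the norm bounds in Assumption~\ref{a1} were relaxed. As in the original analysis, the frequentist guarantee requires tuning parameters of order $\sqrt d$, up to logarithmic factors. It does not cover the choice $\alpha_\beta=\alpha_\gamma=1$ made in those simulations.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
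\section*{Supplement}

Sections~\ref{s:bayes} and~\ref{s:freq} prove the two theorems, and Section~\ref{s:tech} proves the two lemmas they use and Proposition~\ref{prop}. Since $f_t(a,\eta^*)\le1$, gaps can be measured on the logarithmic scale:
\begin{equation}\label{eq:gap}
\Delta_{t,a}\le e\,\Big\{\max_bf_t(b,\eta^*)-f_t(a,\eta^*)\Big\}.
\end{equation}

\section{Bayesian Regret Bounds}\label{s:bayes}

Both theorems use the standard elliptical potential lemma \citep[see][]{aps}.

\begin{lemma}\label{lem:pot}
If $V_s\succeq I$ and $V_{t+1}=V_t+\phi_t\phi_t^\top$ for $s\le t\le T$, then
\[
\sum_{t=s}^T\|\phi_t\|_{V_t^{-1}}^2\le2d\log\big\{\operatorname{tr}(V_{T+1})/d\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $V_t=I+G_t$ and $N_t(\eta)=\|\beta-\hat\beta_t\|_{V_t}+\|\gamma-\hat\gamma_t\|_{V_t}$. On $E_t$ we have $N_t(\eta^*)\le c_\beta+c_\gamma+4$. Since $V_t\preceq TI$, we always have $N_t(\eta^*)\le4\sqrt T$. Hence \eqref{eq:conf} gives
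\[
\{\E N_t(\eta^*)^2\}^{1/2}\le c_\beta+c_\gamma+4+4\sqrt2\le c_\beta+c_\gamma+10.
\]
Given $\F_t$, the parameters $\tilde\eta_t$ and $\eta^*$ have the same law. So the same bound holds for $N_t(\tilde\eta_t)$, and $\E\max_bf_t(b,\eta^*)=\E f_t(A_t,\tilde\eta_t)$. By \eqref{eq:gap}, \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\Delta_{t,A_t}&\le e\,\E\big[f_t(A_t,\tilde\eta_t)-f_t(A_t,\eta^*)\big]
\le e\,\E\big[\|\phi_t\|_{V_t^{-1}}\{N_t(\tilde\eta_t)+N_t(\eta^*)\}\big]\\
&\le2e\,(c_\beta+c_\gamma+10)\big(\E\|\phi_t\|_{V_t^{-1}}^2\big)^{1/2}.
\end{align*}
Sum over $t$, and apply Cauchy--Schwarz and Lemma~\ref{lem:pot} with $\operatorname{tr}(V_{T+1})\le d+T$.
\end{proof}

\section{Frequentist Regret Bounds}\label{s:freq}

The following lemma is the exploration argument described in the Introduction.

\begin{lemma}\label{lem:key}
For $a\in\mathcal A$, let $f_a\in\mathbb R$ and $w_a\ge0$ be constants, and put $f^*=\max_af_a$. Let $\tilde f_a$ and $M\ge0$ be random variables with $\E M^2<\infty$ and $|\tilde f_a-f_a|\le Mw_a$ for all $a$. If $A$ maximizes $\tilde f_a$ and $\Prob(\tilde f_A\ge f^*)\ge\rho$, then
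\[
\rho\,\E(f^*-f_A)\le2\sqrt{\E M^2\;\E w_A^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Fix $t>\tau$, condition on $\F_t$, and suppose that the $\F_t$-measurable event $E_t$ holds. We apply Lemma~\ref{lem:key} with
\[
f_a=f_t(a,\eta^*),\qquad\tilde f_a=f_t(a,\tilde\eta_t),\qquad w_a=\|\phi(a,X_t)\|_{G_t^{-1}}.
\]
By \eqref{eq:conf}, \eqref{eq:fisher} and the choice of $\alpha_\beta$, there are standard normal variables $Z_a$ and constants $b_a,\sigma_a$ such that
\[
\phi(a,X_t)^\top(\tilde\beta_t-\beta^*)=b_a+\sigma_aZ_a,\qquad
|b_a|\le c_\beta w_a\le\sigma_a\le c_\beta w_a\sqrt{\kappa_{1,\max}/\kappa_{1,\min}}.
\]
The analogous statement holds for $\gamma$, with standard normal variables $(Z'_a)$ independent of $(Z_a)$.

Let $a^*$ be optimal. The event $\{Z_{a^*}\ge1,\ Z'_{a^*}\le-1\}$ has probability at least $\rho$. On it, the first sampled predictor of $a^*$ is at least its true value and the second is at most its true value. Thus $\tilde f_{A_t}\ge\tilde f_{a^*}\ge f^*$ on this event.

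By \eqref{eq:lip}, we may take
\[
M=c_\beta\Big(1+\sqrt{\kappa_{1,\max}/\kappa_{1,\min}}\,\max_a|Z_a|\Big)
+c_\gamma\Big(1+\sqrt{\kappa_{2,\max}/\kappa_{2,\min}}\,\max_a|Z'_a|\Big).
\]
A union bound gives $\E_t\max_aZ_a^2\le\int_0^\infty\min(1,Ke^{-x/2})\,dx=2\log(eK)$, and likewise for $Z'_a$. Hence $\E_tM^2\le B^2$ by Minkowski's inequality.

Lemma~\ref{lem:key} and \eqref{eq:gap} now give $\E_t\Delta_{t,A_t}\le(2eB/\rho)\big(\E_t\|\phi_t\|_{G_t^{-1}}^2\big)^{1/2}$ on $E_t$. Charge $\Delta_{\max}$ when $t\le\tau$ or $E_t$ fails, and sum over $t$. By Cauchy--Schwarz,
\[
\mathcal R(T,\eta^*)\le(\tau+2)\Delta_{\max}+\frac{2eB}{\rho}\Big(T\,\E\sum_{t=\tau+1}^T\|\phi_t\|_{G_t^{-1}}^2\Big)^{1/2}.
\]
Since $G_{\tau+1}\succeq I$ and $\operatorname{tr}(G_{T+1})\le T$, Lemma~\ref{lem:pot} bounds the sum by $2d\log(T/d)$.
\end{proof}

\section{Technical Lemmas}\label{s:tech}

\subsection{Proof of Lemma~\ref{lem:pot}}

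Each $x_t=\|\phi_t\|^2_{V_t^{-1}}$ lies in $[0,1]$, so $x_t\le2\log(1+x_t)=2\log(\det V_{t+1}/\det V_t)$. The sum telescopes. Finally, $\det V_s\ge1$ and $\det V_{T+1}\le\{\operatorname{tr}(V_{T+1})/d\}^d$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $a$. The variable $\tilde f_A-f_a+Mw_a$ is nonnegative, because $\tilde f_A\ge\tilde f_a$, and it is at least $f^*-f_a$ with probability at least $\rho$. By Markov's inequality,
\[
\rho\,(f^*-f_a)\le\E\tilde f_A-f_a+w_a\,\E M.
\]
Averaging over $a$ with weights $\Prob(A=a)$ gives
\[
\rho\,\E(f^*-f_A)\le\E(\tilde f_A-f_A)+\E M\,\E w_A\le\E(Mw_A)+\E M\,\E w_A.
\]
Each of the last two terms is at most $\sqrt{\E M^2\,\E w_A^2}$. \qed

\subsection{Proof of Proposition~\ref{prop}}

Each $z_i$ is a $1$-Lipschitz map from $\Theta$ into the box $\mathcal Z=[-1,1]^2\times[r_{\min},r_{\max}]$. The positive constants $L$, $\kappa$ and $\lambda_0$ below depend only on this box.

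\medskip\noindent\textbf{Two properties of the count laws.}
We claim that for $z,z'\in\mathcal Z$,
\begin{equation}\label{eq:model}
|\log P_z(y)-\log P_{z'}(y)|\le L(1+y)\|z-z'\|,\qquad
\KL(P_z\,\|\,P_{z'})\ge\kappa\|z-z'\|^2,
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. For $y\ge1$, formula \eqref{eq:pmf} writes $\log\{y!\,P_z(y)\}$ as a sum of $y+2$ terms whose gradients are uniformly bounded on $\mathcal Z$. The function $\log P_z(0)$ is smooth there. This proves the first inequality.

For the second, the $k$th factorial moment of $P_z$ is $m_k=(1-p)\mu^k\prod_{j=0}^{k-1}(1+j/r)$. Therefore
\[
\mu=\frac{2m_2}{m_1}-\frac{m_3}{m_2},\qquad 1-p=\frac{m_1}{\mu},\qquad\frac1r=\frac{m_2}{m_1\mu}-1.
\]
On $\mathcal Z$, the quantities $m_1,m_2,m_3,\mu,p,1-p$ and $r$ are bounded and bounded away from zero. These formulas thus give $\|z-z'\|\le C\max_{k\le3}|m_k-m'_k|$, where the $m'_k$ belong to $P_{z'}$. For $k\le3$, Cauchy--Schwarz gives
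\[
|m_k-m'_k|^2\le\sum_yy^6\Big(\sqrt{P_z(y)}+\sqrt{P_{z'}(y)}\Big)^2\cdot\sum_y\Big(\sqrt{P_z(y)}-\sqrt{P_{z'}(y)}\Big)^2.
\]
The first sum is at most $C$, since $m_1,\dots,m_6$ are bounded on $\mathcal Z$. The second is at most $\KL(P_z\,\|\,P_{z'})$, since $-\log x\ge2(1-\sqrt x)$. This proves \eqref{eq:model}.

\medskip\noindent\textbf{Bounding the Fisher information.}
By \eqref{eq:model}, $J_u$ and $J_v$ are at most $L^2\sum_y(1+y)^2P_z(y)\le C$. Each is at least its term with $y=0$. That term is continuous and positive on the compact set $\mathcal Z$, because $\partial_uP_z(0)<0<\partial_vP_z(0)$. This proves \eqref{eq:fisher}.

\medskip\noindent\textbf{Bounding one likelihood ratio.}
Fix $\eta\in\Theta$ and condition on $(\F_i,A_i,\eta^*)$. Put
\[
W_i=\log\frac{P_{z_i(\eta)}(Y_i)}{P_{z_i(\eta^*)}(Y_i)},\qquad
\delta_i=\|z_i(\eta)-z_i(\eta^*)\|,\qquad U=1+\frac{Y_i}{Y_{\max}}.
\]
Then $\E W_i=-\KL(P_{z_i(\eta^*)}\,\|\,P_{z_i(\eta)})\le-\kappa\delta_i^2$. The equality also holds under Assumption~\ref{a2}(b), because for fixed $r$ the variable $W_i$ is affine in $(Y_i,\mathbf 1\{Y_i=0\})$, and in $Y_i$ alone when there is no zero inflation. Moreover, $|W_i|\le LY_{\max}\delta_iU$ and $\E(U^2e^{U/2})\le16e^{-2}\,\E e^U\le16$.

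Take $\lambda=\lambda_0/Y_{\max}^2$, with $\lambda_0$ so small that $\lambda_0L\operatorname{diam}(\mathcal Z)\le1/2$ and $32\lambda_0L^2\le\kappa$. Then $\lambda|W_i|\le U/2$, and the inequality $e^x\le1+x+x^2e^{|x|}$ gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda W_i}\le1-\lambda\kappa\delta_i^2+16\lambda\lambda_0L^2\delta_i^2\le\exp(-\lambda\kappa\delta_i^2/2).
\end{equation}

\medskip\noindent\textbf{Bounding the error of the MLE.}
Put $\Lambda(\eta)=\ell_t(\eta)-\ell_t(\eta^*)=\sum_{i<t}W_i$ and
\[
S(\eta)=\sum_{i<t}\delta_i^2\ge\|\beta-\beta^*\|_{G_t}^2+\|\gamma-\gamma^*\|_{G_t}^2.
\]
By successive conditioning, \eqref{eq:mgf} and Assumption~\ref{a2} give
\[
\E\exp\big[\lambda\{\Lambda(\eta)+\kappa S(\eta)/2\}\big]\le1,\qquad
\E\exp\Big(\sum_{i<t}Y_i/Y_{\max}\Big)\le e^T.
\]
Let $\mathcal M\subset\Theta$ be a $(d/T)$-net with at most $(CT/d)^{2d+1}$ points. Since $T\ge2d$, we have $\log(T|\mathcal M|)\le Cd\log(T/d)$. By Markov's inequality and a union bound, with probability at least $1-2/T$,
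\[
\Lambda(\eta)+\frac\kappa2S(\eta)\le\frac{\log(T|\mathcal M|)}{\lambda}\quad\text{for all }\eta\in\mathcal M,
\qquad\text{and}\qquad\sum_{i<t}(1+Y_i)\le3TY_{\max}.
\]
On this event, choose $\bar\eta\in\mathcal M$ within distance $d/T$ of $\hat\eta_t$. Since $\Lambda(\hat\eta_t)\ge0$, the first inequality in \eqref{eq:model} gives $\Lambda(\bar\eta)\ge-3LY_{\max}d$. Hence $S(\bar\eta)\le CY_{\max}^2d\log(T/d)$, and
\[
S(\hat\eta_t)\le2S(\bar\eta)+2T(d/T)^2\le CY_{\max}^2\,d\log(T/d).
\]
This proves \eqref{eq:conf}. \qed

\end{document}
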